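# How Long Conditional Dependence Can Stay Hidden in a Finite Homogeneous Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separation criteria for local dependence graphs concern whole trajectories, whereas a test of conditional independence sees a finite time window. We determine, up to constant factors, how long the window must be in the worst case for a homogeneous Markov chain on $n$ binary nodes, some of which are unobserved. Unconditional dependence always appears within order $2^n$ steps. Conditional dependence and Granger causality can stay exactly absent for order $4^n$ steps, the square of the number of states, and no longer. The required forecast horizon has order $2^n$. The lower bounds hold with three observed nodes, bounded in-degree, a uniform stationary start, and all update probabilities arbitrarily close to $1/2$. For such chains, deciding Granger noncausality at all times is PSPACE-complete. The dependence in these examples is very weak. A further example, with one large hidden node, attains the quadratic window with a dependence of constant size.

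**Keywords:** Local dependence graphs, dynamic Bayesian networks, Granger causality, lower bounds

## 1. Introduction

Granger (1969) defined causality between time series by asking whether the past of one series improves the prediction of another. Schweder (1970) introduced a related notion for the components of a Markov process. Graphical criteria for these relations were developed by Didelez (2008) and by Eichler and Didelez (2007). Niemiro and Rajkowski (2023) brought four such criteria together in discrete time. Two of them, $d$- and $c$-separation, give conditional independence of whole trajectories under an independent and a stationary start, respectively. The other two, $\delta$- and $\varepsilon$-separation, concern prediction of the present and of the entire future.

Niemiro and Rajkowski also prove converse statements. From a $d$-open or $\varepsilon$-open trail in a graph with $n$ nodes they obtain *some* process in which the dependence occurs, and their proofs locate it within $O(n)$ time steps. They suggest tests of local independence as an application. A test, however, faces one given process. If that process has the dependence, how soon must it show? And can separation be refined to an efficient criterion that is exact for a given chain?

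Several earlier results bear on these questions. Among chains with $N$ states, the law of a function of the chain is determined by finitely many initial observations (Blackwell and Koopmans, 1957), in fact by $O(N)$ of them (Gilbert, 1959). Dufour and Renault (1998) showed that finitely many forecast horizons decide noncausality at all horizons in a finite-order vector autoregression. Schamberg and Coleman (2019) studied the bias that a truncated past causes in estimators of directed information. Aghamov et al. (2025) considered independences within a single time slice of a dynamic Bayesian network, and proved that deciding whether one eventually holds is as hard as the Skolem problem. We know of no matching bounds for independences between trajectories.

A deterministic counter can postpone a dependence for about as many steps as it has states. One might expect that this is the worst case, and that noise prevents it. Both expectations are wrong. Our main result, Theorem 3.4, gives sparse chains of $n$ nearly fair coins in which conditional dependence stays exactly absent for order $4^n$ steps. The start is both independent and stationary. Theorem 3.2 shows that this order is optimal, and Theorem 3.5 settles the unconditional case and the forecast horizon. Theorem 3.6 answers the second question in the negative, unless $\mathrm P=\mathrm{PSPACE}$.

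The upper bounds use the standard linear algebra of weighted automata (Schützenberger, 1961; Paz, 1971). The lower bounds borrow two ideas. One is the backward evolution of parities, known as cancellative duality (Griffeath, 1979). The other is to have several automata each check one part of a computation (Kozen, 1977). The new step is to let two conditional means check the two tracks of a tape *using the same noisy nodes*, so that $m$ bits verify a computation on $2m$ bits.

## 2. The setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes, with cycles allowed and with all self-loops. Node $v$ has a finite state space $\mathbb S_v$ and a set of parents $\mathrm{pa}(v)$. Put $N=\prod_v|\mathbb S_v|$ and assume $N\ge2$. Throughout, $\mathbf X=(X(t),\,t=0,1,\ldots)$ is a homogeneous Markov chain with local dependence graph $\mathcal G$, so its transition matrix has the form

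$$P(x,y)=\prod_{v}P_v(y_v\mid x_{\mathrm{pa}(v)}).\tag{1}$$

For $\mathcal A\subseteq\mathcal V$ we write $\mathbf X_{\mathcal A}$ for the whole subprocess, and $\mathbf X_{\mathcal A}(<t)$ and $\mathbf X_{\mathcal A}(\ge t)$ for its two parts. The start is *independent* if the variables $X_v(0)$ are independent.

**Definition 2.1** *Let $0<\eta<1$. A chain with $\mathbb S_v=\{-1,1\}$ for all $v$ is an **$\eta$-noisy network** if*

- *every node has at most six parents other than itself;*
- *every probability $P_v(y_v\mid x_{\mathrm{pa}(v)})$ lies between $(1-\eta)/2$ and $(1+\eta)/2$;*
- *the uniform distribution is stationary, and $X(0)$ is uniform.*

Such a chain is ergodic, and its start is both independent and stationary. For $\eta<1/7$ it mixes in $O(\log n)$ steps. Indeed, two copies can be coupled so that a node disagrees with probability at most $\eta$, and only if one of its parents disagreed one step earlier. The copies then differ at time $t$ with probability at most $n(7\eta)^t$.

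## 3. Conditional Independence in Finite Windows

Let $\mathcal A,\mathcal B,\mathcal C$ be disjoint sets of nodes. The remaining nodes are unobserved.

**Definition 3.1** *For a **window** $t\ge0$ and a **horizon** $h\in\{1,2,\ldots,\infty\}$, consider the statements*

$$\begin{aligned}
\mathrm W(t):&\quad \mathbf X_{\mathcal A}(<t)\perp\!\!\!\perp\mathbf X_{\mathcal B}(<t)\mid\mathbf X_{\mathcal C}(<t),\\
\mathrm F(t,h):&\quad (X_{\mathcal B}(s):t\le s<t+h)\perp\!\!\!\perp\mathbf X_{\mathcal A}(<t)\mid\mathbf X_{\mathcal B\cup\mathcal C}(<t).
\end{aligned}$$

Under an independent start, $\delta$-separation gives $\mathrm F(t,1)$ and $\varepsilon$-separation gives $\mathrm F(t,\infty)$ (Niemiro and Rajkowski, 2023, Theorems 3.7 and 3.9). For a stationary chain, $\mathrm F(t,1)$ is the null hypothesis of a nonparametric Granger test with $t$ lags.

We begin with the upper bounds.

**Theorem 3.2** *Consider a homogeneous chain with $N$ states and any initial distribution.*

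*(a) If $\mathcal C=\varnothing$ and $\mathrm W(2N-1)$ holds, then $\mathbf X_{\mathcal A}\perp\!\!\!\perp\mathbf X_{\mathcal B}$.*

*(b) If $\mathrm W(t)$ holds for all $t<2N^2$, then it holds for all $t$, and $\mathbf X_{\mathcal A}\perp\!\!\!\perp\mathbf X_{\mathcal B}\mid\mathbf X_{\mathcal C}$.*

*(c) For each $h$, if $\mathrm F(t,h)$ holds for all $t<N^2$, then it holds for all $t$.*

*(d) For each $t$, $\mathrm F(t,N-1)$ implies $\mathrm F(t,\infty)$.*

Parts (b)–(d) follow from the usual dimension argument. That argument gives a quadratic bound in (a) too, and one more step makes it linear. The proof is in Appendix A.

No such improvement is possible in (b) or (c). From now on $\mathcal A=\{a\}$, $\mathcal B=\{b\}$ and $\mathcal C=\{c\}$, unless stated otherwise.

**Theorem 3.3** *For every integer $k\ge1$ there is an ergodic chain on five nodes, with $N=48(8k+1)$ states and no directed cycles other than self-loops, whose start is independent and stationary, such that*

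- *$\mathrm W(t)$ and $\mathrm F(t,\infty)$ hold for all $t\le4k^2$, but $\mathrm F(t,1)$ fails for some $t$;*
- *for $t=32k^2$, the conditional mutual information of $\mathbf X_a(<t)$ and $\mathbf X_b(<t)$ given $\mathbf X_c(<t)$ is at least $2^{-12}$ nats.*

This chain has one large hidden node that counts without errors for long periods. Our main result needs neither a large node nor error-free updates.

**Theorem 3.4** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $0<\eta<1$, some $\eta$-noisy network on $n$ nodes has the following properties.*

*(a) $\mathrm W(t)$ and $\mathrm F(t,\infty)$ hold for all $t\le4^{\,n-n_0}$.*

*(b) Each of $\mathrm W(t)$ and $\mathrm F(t,1)$ fails for some $t$, and $\mathbf X_a\not\perp\!\!\!\perp\mathbf X_b\mid\mathbf X_c$.*

The two linear bounds in Theorem 3.2 are attained in the same class.

**Theorem 3.5** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $0<\eta<1$, there are an $\eta$-noisy network on $n$ nodes and an integer $L\ge2^{\,n-n_0}$ with the following properties.*

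*(a) $\mathbf X_a(<L)\perp\!\!\!\perp\mathbf X_b(<L)$, but $\mathbf X_a\not\perp\!\!\!\perp\mathbf X_b$.*

*(b) For every $t\ge1$, $\mathrm F(t,L)$ holds and $\mathrm F(t,L+1)$ fails.*

In this example $b$ is $\delta$-separated, but not $\varepsilon$-separated, from $a$ by $c$. Part (b) therefore measures how far ahead one may have to forecast to see the difference between the two notions.

**Remark** *These are worst-case results, and the dependence in Theorems 3.4 and 3.5 is extremely weak. They concern tests of conditional independence. An observer who knows $N$ and the exact law of the first $2N-1$ observations can compute all later probabilities. Those observations determine that a dependence will occur long before it does.*

**Theorem 3.6** *Given rational tables $P_v$ for binary nodes, a uniform start, and sets $\mathcal A,\mathcal B,\mathcal C$, each of the following is PSPACE-complete to decide:*

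- *$\mathbf X_{\mathcal A}\perp\!\!\!\perp\mathbf X_{\mathcal B}$;*
- *$\mathrm W(t)$ for all $t$;*
- *$\mathrm F(t,1)$ for all $t$;*
- *$\mathrm F(t,\infty)$ for all $t$.*

*Deciding $\mathbf X_{\mathcal A}\perp\!\!\!\perp\mathbf X_{\mathcal B}\mid\mathbf X_{\mathcal C}$ is PSPACE-hard. For each fixed rational $\eta\in(0,1)$, all the hardness claims hold for $\eta$-noisy networks and singleton sets.*

With deterministic transitions hardness would be routine. The content of the theorem is that it persists under arbitrarily strong noise.

## 4. Proofs

Both quadratic examples use the same mechanism. A hidden coin allows only one of $a$ and $b$ to receive a signal. Their product then has conditional mean zero, so they are conditionally correlated exactly when *both* have nonzero conditional means.

**Lemma 4.1** *Let $a$ and $b$ take values $\pm1$, and put $Y_t=(X_a(t),X_b(t+1))$. Suppose that, given $\mathbf X_c$,*

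- *$X_b(0),Y_0,Y_1,\ldots$ are independent, and $X_b(0)$ is a fair sign;*
- *the law of $Y_t$ depends only on $\mathbf X_c(<t)$, and $X_a(t)X_b(t+1)$ has mean zero.*

*Let $\tau\le\infty$ be the first $t$ at which, with positive probability, both coordinates of $Y_t$ have nonzero conditional mean. Then $\mathrm W(t)$ and $\mathrm F(t,\infty)$ hold for all finite $t\le\tau$. If $\tau<\infty$, then $\mathrm F(\tau+1,1)$ and $\mathrm W(\tau+2)$ fail. Moreover, $\mathbf X_a\perp\!\!\!\perp\mathbf X_b\mid\mathbf X_c$ if and only if $\tau=\infty$.*

**Proof** Two signs are independent if and only if they are uncorrelated. Hence the coordinates of $Y_t$ are conditionally dependent exactly when both conditional means are nonzero. This proves the last assertion.

Let $t\le\tau$. Given $\mathbf X_c$, the variables in $\mathbf X_{\{a,b\}}(<t)$ are mutually independent and independent of $\mathbf X_b(\ge t)$. Their law depends only on $\mathbf X_c(<t)$. This gives $\mathrm W(t)$ and
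$$\mathbf X_{\{a,b\}}(<t)\perp\!\!\!\perp\mathbf X_b(\ge t)\mid\mathbf X_c(<t),$$
which implies $\mathrm F(t,\infty)$.

Now let $\tau<\infty$. Given $\mathbf X_c(<\tau+1)$, or any longer part of $\mathbf X_c$, the pair $Y_\tau$ has the same law as given $\mathbf X_c$ and is independent of $\mathbf X_b(<\tau+1)$. With positive probability this law is not a product. The two failures follow. ■

**Proof [Proof of Theorem 3.3]** Put $p=4k$. The nodes are $c,u,a,b',b$.

The variables $X_c(t)$ are i.i.d., equal to each of $\pm1$ with probability $1/(2p^2)$ and to $0$ otherwise. The state of $u$ is a triple $(i,s,j)$ consisting of a mode $i\in\{1,2\}$, a sign $s$ and a counter $j$. The counter is taken modulo $p$ in mode 1 and modulo $p+1$ in mode 2. The updates are as follows.

- If $x_c=0$, then $u$ increases $j$ by one. Otherwise it draws a uniform mode and sets $s=x_c$ and $j=0$.
- If $x_c\ne0$, $i=1$ and $0\le j<k$, then $a$ copies $s$. Otherwise it draws a fair sign.
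- If $x_c\ne0$, $i=2$ and $2k\le j<3k$, then $b'$ copies $s$. Otherwise it draws a fair sign.
- Node $b$ copies $b'$.

As in (1), all updates read the old state. There are $3\cdot2(2p+1)\cdot8=48(8k+1)$ states.

In the stationary law of $u$, the sign is fair and independent of $(i,j)$. Take the product of this law, the law of $X_c(t)$ and three fair signs. It is stationary, because at most one of $a,b'$ copies $s$, and only at a step when $u$ forgets its old state. It has full support. The state with $x_u=(2,1,0)$ and all other coordinates equal to $1$ can be reached from every state, and from itself in one step. So the chain is ergodic.

Given $\mathbf X_c$, the stretches of $\mathbf X_u$ between nonzero values of $c$ are independent, and each is read only once. The hypotheses of Lemma 4.1 follow. Both means of $Y_t$ vanish unless $X_c(t-1)\neq0$ and $c$ has an earlier nonzero value. Suppose that the last such value is $s$ and is followed by $\ell$ zeros. Then the means are
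$$\frac s2\,\mathbf 1\{\ell\bmod p<k\}\qquad\text{and}\qquad\frac s2\,\mathbf 1\{2k\le\ell\bmod(p+1)<3k\}.$$
Both are nonzero exactly when $\ell=rp+j$ with $r\ge0$, $0\le j<k$ and
$$(r-j)\bmod(p+1)\in\{k+2,\ldots,2k+1\}.$$
Since $r-j>-k$, this forces $r\ge k+2$. Thus $4k^2<\tau<\infty$, and the first claim follows.

Taking $r-j\in\{k+2,\ldots,2k+1\}$ gives $k^2$ such values of $\ell$, all at most $p^2-4$. Consider the event that the first nonzero value of $c$ occurs before time $p^2$ and is followed by a gap of one of these lengths. Since $1/4\le(1-p^{-2})^{p^2}\le1/2$, its probability is at least
$$\frac12\cdot\frac{k^2}{p^2}\cdot\frac14=2^{-7}.$$
On this event, a pair $Y_t$ observed before time $2p^2=32k^2$ has conditional covariance $-1/4$. Its law is at $\ell^1$ distance $1/4$ from the product of its marginals. By Pinsker's inequality its mutual information is at least $2^{-5}$, which proves the second claim. ■

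We now construct the networks used in the remaining proofs.

**Machines.** A *machine* has finitely many states, including distinct states $q_0$ and $q_1$. It works on a circular tape of $m\ge3$ cells with symbols in $\{0,1\}^2$. The $i$-th bits of the symbols form *track $i$*. Positions $j\in\mathbb Z_m$ are measured from the head.

An instruction $e=(q,s,s',d,q')$ means: in state $q$ read $s$, write $s'$, move by $d=\pm1$ and enter $q'$. No instruction enters $q_0$ or leaves $q_1$.

A *program* is a sequence of instructions that leads from $q_0$ to $q_1$ in the state diagram. Execute it *blindly* on the all-zero tape, writing and moving regardless of what is read. The program is *$i$-valid* if each instruction finds the bit $s_i$ under the head on track $i$, and track $i$ is zero at the end. It is *accepting* if it is both 1-valid and 2-valid.

**Encoding programs by bits.** Choose distinct binary words $w_e$ of a common length, one for each instruction. Each should begin and end with $0$ and contain no $11$. We build a directed graph $\Gamma$ whose edges carry a *bit* and a *move* in $\{0,1,-1,*\}$. Its vertices are:

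- the pairs $(q,u)$, where $u$ is a prefix of $w_e$ for some $e$ leaving $q$;
- the pairs $(u,q')$, where $u$ is a suffix of $w_e$ for some $e$ entering $q'$;
- the machine states, with $q$ identified with $(q,\text{empty word})$ and $(\text{empty word},q)$;
- three further vertices, $\mathsf{start}$, $\mathsf{start}'$ and $\mathsf{end}$.

Its edges are listed below, with $\gamma\in\{0,1\}$.

| Edge | Bit | Move |
|---|---|---|
| $\mathsf{start}\to\mathsf{start}'$ | $1$ | $*$ |
| $\mathsf{start}'\to q_0$ | $1$ | $0$ |
| $(q,u)\to(q,u\gamma)$ and $(\gamma u,q')\to(u,q')$ | $\gamma$ | $0$ |
| $(q,w_e)\to(w_e,q')$ for $e=(q,s,s',d,q')$ | $0$ | $d$ |
| $q_1\to\mathsf{end}$ | $0$ | $*$ |

Call a walk from $\mathsf{start}$ to $\mathsf{end}$ a *route*. Routes correspond bijectively to programs, and we apply the words "$i$-valid" and "accepting" to them as well. The route of the program $e_1,\ldots,e_r$ spells
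$$11\;w_{e_1}0w_{e_1}\cdots w_{e_r}0w_{e_r}\;0.$$
The following properties are immediate.

- **(P1)** Edges leaving a vertex have different bits. So do edges entering a vertex.
- **(P2)** The word of a route contains $11$ only at its beginning, and ends with $0$.
- **(P3)** If two edges leave a vertex, both have move $0$.

**The network.** For each node $v$ we specify a function $f_v$ with values in $\{-1,0,1\}$ and put
$$P_v(y_v\mid x)=\frac{1+\eta\,y_vf_v(x)}2.\tag{2}$$
The parents of $v$ are $v$ and the nodes on which $f_v$ depends. The start is uniform.

There are four *sources*, that is, nodes with $f_v=0$. Two are called $g$ and $z$. The *bit of $g$* is $(1-x_g)/2$. The four joint values of the other two sources are read as a move $D\in\{0,1,-1,*\}$.

There is a *cell* for each $j\in\mathbb Z_m$, with
$$f_j(x)=\begin{cases}x_j&\text{if }D=0,\\ x_{j-D}&\text{if }D=\pm1\text{ and }j\ne0,\\ x_z&\text{if }D=\pm1\text{ and }j=0,\\ 0&\text{if }D=*.\end{cases}\tag{3}$$

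There is a *control node* $[\sigma,i]$ for each vertex $\sigma\ne\mathsf{end}$ of $\Gamma$ and each $i\in\{1,2\}$. Both $[\mathsf{end},1]$ and $[\mathsf{end},2]$ denote one further node $o$. To define $f_{[\sigma,i]}(x)$, take the edge $\sigma\to\sigma'$ that carries the bit of $g$. If there is no such edge, or if its move is not $D$, the value is $0$. Otherwise
$$f_{[\sigma,i]}(x)=x_{[\sigma',i]}\cdot\begin{cases}1&\text{if the move is }0,\\ \big(1+(-1)^ix_z\big)/2&\text{if the move is }*,\\ x_z^{\,s_i}\,x_{-d}^{\,s'_i}&\text{on the edge of }(q,s,s',d,q').\end{cases}\tag{4}$$
Here $x_{-d}$ is the value of cell $-d$. We call $r_i=[\mathsf{start},i]$, $i=1,2$, the *readouts*. The network is completed in one of two ways.

- **Network I.** Put $f_o=x_g$, and add a node $b$ with $f_b=x_{r_2}$. Let $a=r_1$ and $c=g$.
- **Network II.** Add a source $a$, and put $f_o=x_a$. Let $b=r_1$ and $c=o$.

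**Lemma 4.2** *Both networks are $\eta$-noisy.*

**Proof** By (P3), a control node depends on $g$, on the two nodes that define $D$, and on at most three other nodes. Every other node depends on at most four nodes besides itself. The bounds on the probabilities follow from (2).

For stationarity it suffices to show that $\prod_{v\in U}f_v$ has mean zero under the uniform law, for every nonempty set $U$ of nodes. This is clear if $U$ contains a source. It is also clear if $U$ contains the node $b$ of Network I, since $x_{r_2}$ occurs in no other $f_v$. Exclude these cases. For $U=\{o\}$ the claim is again clear. In the remaining cases, fix $x_g$ and $D$ and suppose that the product is not identically zero.

Suppose first that $U$ contains control nodes. It cannot contain both $[q_1,1]$ and $[q_1,2]$, since $(1-x_z)(1+x_z)=0$. By (P1), the leading variables $x_{[\sigma',i]}$ in (4) are then distinct. They occur in no other factor, so the product is odd in each of them.

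Otherwise $U$ consists of at least one cell and possibly $o$. By (3) the cells contribute distinct variables, none of which occurs in $f_o$. Again the mean is zero. ■

Call a time $t$ *admissible* if, for some $\ell\le t$, the bits of $g$ at times $t-1,t-2,\ldots,t-\ell$ spell a route. By (P1) the route is unique, and we denote its length by $\ell_t$.

**Lemma 4.3** *Condition on $\mathbf X_g$ and $\mathbf X_o$, and in Network II also on $\mathbf X_a$. The pairs $(X_{r_1}(t),X_{r_2}(t))$, $t\ge0$, are then independent, and each product $X_{r_1}(t)X_{r_2}(t)$ has mean zero. The mean of $X_{r_i}(t)$ is zero unless $t$ is admissible and its route is $i$-valid. In that case the mean is*
$$\omega\,X_o(t-\ell_t),$$
*where $\omega>0$ depends only on the route, on $i$ and on $\eta$.*

**Proof** Let $S_1,S_2$ be finite sets of times. We compute the conditional mean of
$$\Pi=\prod_{t\in S_1}X_{r_1}(t)\prod_{t\in S_2}X_{r_2}(t).$$
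First condition on the trajectories of $o$ and of all the sources. We call these nodes the *inputs*. No arrow enters the set of inputs from outside, so the other nodes still evolve by (2), with the input values substituted.

For a set $U$ of cells and control nodes, put $\chi_U(t)=\prod_{v\in U}X_v(t)$. By (1)–(4),
$$\mathbb E\big[\chi_U(t+1)\mid\text{inputs},\,X(0),\ldots,X(t)\big]=\eta^{|U|}\prod_{v\in U}f_v(X(t))=\lambda\,\chi_{U'}(t),\tag{5}$$
where the number $\lambda$ and the set $U'$ are determined by $U$ and the inputs at time $t$. Apply (5) backwards in time, inserting $r_i$ into the current set at each time in $S_i$. The mean of $\Pi$ is the product of the numbers $\lambda$ if the set at time $0$ is empty. Otherwise it is zero.

Regard each inserted $r_i$ as a *token* on track $i$. By (4), each token follows the bits of $g$ through $\Gamma$, or else some $\lambda$ vanishes. On reaching $\mathsf{end}$ it leaves a factor $X_o$ and disappears. No edge enters $\mathsf{start}$, so by (P1) two tokens never occupy the same control node and never cancel. Hence the mean is zero unless every time in $S_1\cup S_2$ is admissible. It is also zero if $S_1\cap S_2\ne\varnothing$, because the first edge then contributes $(1-x_z)(1+x_z)$.

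Assume now that $S_1$ and $S_2$ are disjoint and consist of admissible times. We claim that the intervals
$$I_t=\{t-\ell_t,\ldots,t-1\}$$
of distinct admissible times are disjoint. Suppose that $t'<t$ and $t'-1\in I_t$. The bits at $t'-1$ and $t'-2$ are both $1$. The word of $t$ ends with $0$, so both times lie in $I_t$. This word therefore contains $11$ away from its beginning, contrary to (P2).

Thus the tokens travel one at a time. The last edge of a route has move $*$, so by (3) either no cell is left in the current set or the mean is zero. We may therefore assume that each token starts with no cells in the set.

Consider a token on track $i$. During its trip, the cells in the current set are exactly the positions of the ones on track $i$ in the blind execution of its program. Indeed, an edge with move $0$ changes nothing. On the edge of an instruction, cell $0$ is removed and every other cell $j$ is replaced by $j-d$. The token adds cell $-d$ exactly when $s_i'=1$.

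If the scanned bit at such a step is $\gamma$, then cell $0$ and the token together contribute $x_z^{\gamma+s_i}$. This equals $x_z$ when the instruction *misreads* track $i$, and $1$ otherwise.

The trip that starts at $t$ therefore contributes the product of:

- $X_o(t-\ell_t)$ and a power of $\eta$ determined by the route and by $i$;
- the indicator that $D$ agrees with the moves of the route throughout $I_t$;
- the factors $(1+(-1)^iX_z(s))/2$ at the two endpoints $s$ of $I_t$;
- a factor $X_z(s)$ for each time $s$ of a misreading, which is interior to $I_t$;
- the indicator that track $i$ is zero at the end.

Now average over $z$ and $D$. They are uniform, independent across times, and independent of the other inputs. The intervals are disjoint, so the average factorises over the trips. A trip averages to zero unless its route is $i$-valid. If it is $i$-valid, the average is $X_o(t-\ell_t)$ times $4^{-\ell_t-1}$ times a power of $\eta$.

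Thus all mixed moments factorise over $t$ and have the stated values. Mixed moments determine the joint law of signs, so the lemma follows. ■

**A counter.** Let $K\in\{2,4\}$. Identify the digits $0,1,2,3$ with the symbols $(0,0),(1,0),(0,1),(1,1)$. Consider the machine with states $q_0,\mathsf{inc},\mathsf{ret},q_1$ and instructions
$$\begin{gathered}(q_0,0,1,1,\mathsf{inc}),\qquad(\mathsf{inc},K-1,0,1,\mathsf{inc}),\qquad(\mathsf{inc},s,s+1,-1,\mathsf{ret})\ \text{ for }0\le s<K-1,\\ (\mathsf{ret},0,0,-1,\mathsf{ret}),\qquad(\mathsf{ret},1,1,1,\mathsf{inc}),\qquad(\mathsf{inc},1,0,1,q_1).\end{gathered}$$
It writes a marker $1$ and counts in base $K$ on the other $m-1$ cells, returning to the marker after each increment. Its only choice is whether to use the last instruction and stop.

Before the counter overflows, stopping leaves the marker on the tape. At the first overflow the carry travels round the tape to the marker, and the last instruction then leaves the tape zero. Accepting programs therefore exist, and each performs at least $K^{m-1}$ increments. The length $L$ of the shortest accepting route satisfies
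$$K^{m-1}\le L<\infty.\tag{6}$$
The graph $\Gamma$ does not depend on $m$. For either $K$, each network thus has $m$ cells and a constant number of other nodes.

**Proof [Proof of Theorem 3.4]** Take Network I for the counter with $K=4$. Given $\mathbf X_c=\mathbf X_g$, the variables $X_o(s)$ are independent. Their means are $\eta X_c(s-1)$ for $s\ge1$ and zero for $s=0$. Distinct admissible times $t$ have distinct values of $t-\ell_t$, since the intervals $I_t$ are disjoint. So the pairs in Lemma 4.3 remain independent after averaging over $\mathbf X_o$, and the law of the pair at time $t$ depends only on $\mathbf X_c(<t)$.

Further, $X_b(t+1)$ is $X_{r_2}(t)$ multiplied by an independent sign of mean $\eta$, and $X_b(0)$ is an independent fair sign. Hence Lemma 4.1 applies. Both means of $Y_t$ are nonzero exactly when $t$ is admissible, $t-\ell_t\ge1$, and the route is both 1-valid and 2-valid. Every finite word of bits has positive probability, so
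$$\tau=L+1.$$
The theorem follows from (6) and Lemmas 4.1 and 4.2. ■

**Proof [Proof of Theorem 3.5]** Take Network II for the counter with $K=2$. Track 2 is never used, so a route is 1-valid exactly when it is accepting. By (6), $L\ge2^{m-1}$.

By Lemma 4.3, given $(\mathbf X_g,\mathbf X_a,\mathbf X_c)$ the variables $X_b(s)$ are independent. The mean of $X_b(s)$ is either zero or $\omega X_c(s-\ell_s)$ with $\ell_s\ge L$. Since $\mathbf X_g$ is independent of $(\mathbf X_a,\mathbf X_c)$, we obtain
$$\mathbf X_b(<t+L)\perp\!\!\!\perp\mathbf X_a\mid\mathbf X_c(<t)\qquad\text{for all }t\ge0.$$
This implies $\mathrm F(t,L)$. For $t=0$ it gives the independence in (a).

Let $t\ge1$. We have $\mathbb E[X_a(t-1)X_c(s)]=\eta\mathbf 1\{s=t\}$. With positive probability, time $t+L$ has an accepting route of length $L$. Therefore
$$\mathbb E[X_a(t-1)X_b(t+L)]>0,\tag{7}$$
which completes (a), since $X_a(t-1)$ has mean zero. Finally, $X_a(t-1)$ is independent of $\mathbf X_{\{b,c\}}(<t)$. So $\mathrm F(t,L+1)$ would make it independent of $X_b(t+L)$, contradicting (7). ■

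**Proof [Proof of Theorem 3.6]**

*Hardness.* Fix a deterministic one-tape machine with tape digits $0,1$ that decides a PSPACE-complete language, suitably encoded, in polynomial space and erases its tape before accepting. Given an input, prepend states that write it, and take $m$ larger than the space used. An accepting program exists if and only if the input is accepted. Both networks can be constructed in polynomial time.

In Network I, the proof of Theorem 3.4 shows that $\tau=\infty$ if and only if there is no accepting program. By Lemma 4.1, this is equivalent to each of the four conditional statements. In Network II, Lemma 4.3 and (7) show that it is equivalent to $\mathbf X_a\perp\!\!\!\perp\mathbf X_b$. Hardness follows because PSPACE is closed under complement.

*Membership.* We use the sum-of-squares method of Tzeng (1996). By Appendix A, each of the four listed problems asks whether certain functions $\Phi(w)=\alpha R_w\beta$ vanish on all words of length below $2N^2$. We have
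$$\sum_{|w|=t}\Phi(w)^2=(\alpha\otimes\alpha)\Big(\sum_eR_e\otimes R_e\Big)^t(\beta\otimes\beta).$$
For $\mathrm F(t,1)$ and $\mathrm F(t,\infty)$ we also sum over the future words $v$ in (A.2), of length $1$ and $N-1$ respectively. That sum is expressed in the same way through a power of $\sum_eM_e\otimes M_e$.

The dimensions and exponents are at most exponential in the input size, and the matrix entries are computable in polynomial space. After clearing denominators, we can use the fact that products and powers of integer matrices are computable in polylogarithmic space (Borodin, 1977; Cook, 1985). The total space is polynomial. ■

## 5. Summary

The table collects the bounds for homogeneous chains on $n$ binary nodes. A length is "enough" if a dependence of the given kind, when present, always shows at that length or a shorter one. The last column holds already for $\eta$-noisy networks with three observed nodes.

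| Independence | Graphical criterion | Quantity | Enough | Not enough |
|---|---|---|---|---|
| Trajectories, unconditional | $d$- or $c$-separation by $\varnothing$ | window | $2\cdot2^n$ | $2^{n-n_0}$ |
| Trajectories, conditional | $d$- or $c$-separation | window | $2\cdot4^n$ | $4^{n-n_0}$ |
| Present and past | $\delta$-separation | window | $4^n$ | $4^{n-n_0}$ |
| Future and past | $\varepsilon$-separation | window | $4^n$ | $4^{n-n_0}$ |
| Future and past | $\varepsilon$-separation | horizon | $2^n$ | $2^{n-n_0}$ |

We have not optimised $n_0$. Our networks have two nodes of large out-degree, and we do not know whether order $4^n$ is attainable when all degrees are bounded. The worst-case window for a prescribed graph also remains open.

## Appendix A. Proof of Theorem 3.2

For matrices $R_e$ indexed by letters and a word $w=e_1\cdots e_t$, write $R_w=R_{e_1}\cdots R_{e_t}$. We recall a classical fact.

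**Proposition A.1** *For $k\times k$ matrices $R_e$ and a row vector $\alpha$, the vectors $\alpha R_w$ with $|w|<k$ span all the vectors $\alpha R_w$. The same holds for column vectors $R_w\beta$. In particular, if $\alpha R_w\beta=0$ whenever $|w|<k$, then this holds for all $w$.*

**Proof** Assume $\alpha\ne0$. The spans over $|w|\le j$ increase with $j$, starting from dimension one. Once two consecutive spans coincide, the span is invariant under every $R_e$ and stops growing. It is therefore maximal by $j=k-1$. Transposition gives the claim for columns. ■

For a value $e$ of $X_{\mathcal U}(t)$, where $\mathcal U\subseteq\mathcal V$, put
$$M_e(x,y)=\mathbf 1\{x_{\mathcal U}=e\}P(x,y).$$
Let $\mu$ be the initial law, written as a row vector, and let $\mathbf 1$ be the column of ones. Then $\mathbb P(\mathbf X_{\mathcal U}(<t)=w)=\mu M_w\mathbf 1$. Subscripts on letters and words denote restriction to a set of nodes.

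Let $H_{\mathcal U}$ be the span of all the vectors $M_v\mathbf 1$, for words $v$ of values on $\mathcal U$. Since $M_v\mathbf 1=\sum_eM_{ve}\mathbf 1$, Proposition A.1 gives
$$H_{\mathcal U}=\operatorname{span}\{M_v\mathbf 1:|v|=N-1\}.\tag{A.1}$$

**Proof of part (b)** Statement $\mathrm W(t)$ says that
$$\Phi(w)=(\mu M_w\mathbf 1)(\mu M_{w_{\mathcal C}}\mathbf 1)-(\mu M_{w_{\mathcal A\cup\mathcal C}}\mathbf 1)(\mu M_{w_{\mathcal B\cup\mathcal C}}\mathbf 1)$$
vanishes for all words of length $t$ on $\mathcal A\cup\mathcal B\cup\mathcal C$. This function has the form $\alpha R_w\beta$ with
$$R_e=(M_e\otimes M_{e_{\mathcal C}})\oplus(M_{e_{\mathcal A\cup\mathcal C}}\otimes M_{e_{\mathcal B\cup\mathcal C}}),$$
of dimension $2N^2$. Proposition A.1 gives $\mathrm W(t)$ for all $t$.

For a cylinder event of $\mathbf X_{\mathcal A}$ and one of $\mathbf X_{\mathcal B}$, the joint probability given $\mathbf X_{\mathcal C}(<t)$ then factorises for all large $t$. By martingale convergence it factorises given $\mathbf X_{\mathcal C}$.

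**Proof of parts (c) and (d)** For finite $h$, statement $\mathrm F(t,h)$ says that
$$(\mu\otimes\mu)\,(M_w\otimes M_{w_{\mathcal B\cup\mathcal C}})\,(M_v\mathbf 1\otimes\mathbf 1-\mathbf 1\otimes M_v\mathbf 1)=0\tag{A.2}$$
for all words $w$ of length $t$ on $\mathcal A\cup\mathcal B\cup\mathcal C$ and $v$ of length $h$ on $\mathcal B$. For $h=\infty$ it says the same for $v$ of every finite length.

For fixed $v$, Proposition A.1 applies in dimension $N^2$ and gives (c). For fixed $w$, equation (A.2) is linear in $M_v\mathbf 1$, so (A.1) gives (d).

**Proof of part (a)** For words on $\mathcal A\cup\mathcal B$, put
$$p(w)=\mu M_w\mathbf 1,\qquad r(w)=(\mu M_{w_{\mathcal A}}\mathbf 1)(\mu M_{w_{\mathcal B}}\mathbf 1).$$
By assumption and marginalisation, $p=r$ on words of length at most $2N-1$.

Fix a word $u$ of length $N$. By Proposition A.1, $\mu M_u=\sum_{|u'|<N}\lambda_{u'}\mu M_{u'}$ for some numbers $\lambda_{u'}$. Hence
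$$p(uv)=\sum_{|u'|<N}\lambda_{u'}\,p(u'v)\qquad\text{for every }v.\tag{A.3}$$
Define
$$\xi=\mu M_{u_{\mathcal A}}\otimes\mu M_{u_{\mathcal B}}-\sum_{|u'|<N}\lambda_{u'}\,\mu M_{u'_{\mathcal A}}\otimes\mu M_{u'_{\mathcal B}}.$$
Then
$$r(uv)-\sum_{|u'|<N}\lambda_{u'}\,r(u'v)=\xi\,(M_{v_{\mathcal A}}\mathbf 1\otimes M_{v_{\mathcal B}}\mathbf 1).$$
For $|v|=N-1$ the left side vanishes by (A.3), because all the words involved have length at most $2N-1$. The words $v_{\mathcal A}$ and $v_{\mathcal B}$ vary independently, so by (A.1) the vector $\xi$ annihilates $H_{\mathcal A}\otimes H_{\mathcal B}$. Thus $r$ also satisfies (A.3) for every $v$.

The value of $p-r$ at any word of length at least $N$ is therefore a linear combination of its values at shorter words. By induction, $p=r$. ■
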